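# Sharp limits on the power of multiple tests that control the erroneous rejection ratio under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng proposed the *erroneous rejection ratio* (ERR) as a counterpart of the false discovery rate (FDR) that is easier to analyze under dependence. This paper determines how much power remains when the ERR of $m$ tests must be at most $q$ for every configuration of true and false hypotheses. The results cover all P value procedures that reject something whenever the smallest P value is at most $c/m$, for a fixed $c>0$. They hold without this proviso for the marginal FDR, $E[V]/(E[R]+1)$. First, control under positive dependence limits the expected number of rejections to $(1+o(1))/(1-q)$ times that of the Bonferroni procedure, and the constant is sharp. Here power is evaluated at i.i.d. P values with a concave cdf, for which the expected Bonferroni count is $o(m)$ and of larger order than $\log m$. Next, let the null statistics be Gaussian with correlations at most $\rho$, and let the alternatives be unrestricted. We find the exact maximin exponent of the number of rejections over P value distributions with at least a power-law left tail. We also find the exact minimax limit of the proportion of sparse strong signals missed, when weaker signals may be present too. For every $\rho>0$ both answers are strictly worse than what FDR control permits.

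## 1. Introduction

Let $R$ be the number of rejections among $m$ tests, and $V$ the number of false rejections. The FDR of Benjamini and Hochberg [3] is an expected ratio of these counts, and it is often replaced by a ratio of expectations. Examples are the marginal FDR (mFDR) of Genovese and Wasserman [8] and Sun and Cai [14], the variant $E[V]/(E[R]+1)$ of Foster and Stine [7], and the ERR of Cheng [5].

Cheng [5] argues that ERR is especially convenient for dependent tests, because $E[V]$ and $E[R]$ at a fixed threshold involve only marginal distributions. That paper constructs a threshold of order $m^{-B}$, with $B\in[1/3,1]$ chosen from the data and calibrated to the Bonferroni threshold. It gives asymptotic ERR bounds for positively orthant dependent P values, either under the global null or with a fixed proportion of alternatives whose average cdf behaves like $t^\xi$ near zero. Sharper bounds are left as an open problem. The natural goal is a guarantee $ERR\le q$ that holds whatever the alternatives are. We ask how liberal any procedure with that guarantee can be.

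For FDR, dependence costs little. The Benjamini–Hochberg (BH) procedure is valid under positive regression dependence, and a logarithmic correction covers arbitrary dependence (Benjamini and Yekutieli [4]). Finner *et al.* [6] analyze BH in exchangeable models. Wei [16] bounds its FDR by $O(q\log(1/q))$ for Gaussian nulls and arbitrary alternatives.

The closest optimality results concern independent tests. Heller and Rosset [10] and Nie and Wu [13] show that optimal FDR and mFDR procedures differ in a known two-group model. Arias-Castro and Chen [2] and Abraham *et al.* [1] locate the signal strength needed to find $s$ sparse Gaussian signals at $\sqrt{2\log(m/s)}$, and [1] gives the exact limiting risk there. We know of no earlier sharp power bounds for ERR or mFDR control under unknown dependence.

This paper establishes such bounds in two settings: (1) under positive dependence, the best procedure is asymptotically an augmented Bonferroni procedure; and (2) under bounded Gaussian correlation among the nulls, explicit formulas interpolate between the BH and Bonferroni rates. Thus ERR is easier to compute than FDR under dependence, but much more costly to control. The reason is that a rare burst of false rejections contributes at most its probability to FDR, whereas it contributes its probability times its size to $E[V]$.

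Section 2 defines the control problem. Section 3 treats positive dependence and Section 4 treats Gaussian dependence. Section 5 contains concluding remarks, and the longer proofs are in the Appendix.

**Notation.** The standard normal density and cdf are $\phi$ and $\Phi$, and $\overline\Phi:=1-\Phi$. We write $a_+:=\max(a,0)$, and $a_m\simeq b_m$ means $a_m/b_m\to1$. The smallest P value is $P_{1:m}$. The symbol $E_F$ denotes expectation when the P values are i.i.d. with a continuous cdf $F$ on $[0,1]$ satisfying $F(0)=0$. Limits are taken as $m\to\infty$.

## 2. Control of the erroneous rejection ratio

Put $\theta_i=0$ if the $i$th null hypothesis is true and $\theta_i=1$ otherwise. A *configuration* is a vector $\Theta=[\theta_1,\dots,\theta_m]$ together with a joint law of $P_1,\dots,P_m$ such that
$$P_i\sim U(0,1)\ \text{ if }\theta_i=0,\qquad \Pr(P_i\le t)\ge t\ \text{ on }[0,1]\ \text{ if }\theta_i=1 .$$
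This is the model of [5] without its smoothness condition. A *procedure* is any measurable, possibly randomized, rule that selects a set of hypotheses from the P values. It need not be a thresholding rule. Define
$$ERR:=\frac{E[V]}{E[R]}\Pr(R>0),\qquad mFDR_1:=\frac{E[V]}{E[R]+1},$$
with $ERR=0$ if $E[R]=0$. Throughout, $q\in(0,1)$ and $c\in(0,q/4]$ are fixed.

**Definition 2.1.** A procedure is *calibrated* if $R\ge1$ whenever $P_{1:m}\le c/m$. It is *valid* on a class $\mathcal C$ of configurations if at least one of the following holds:

(i) it is calibrated and $ERR\le q$ throughout $\mathcal C$;

(ii) $mFDR_1\le q$ throughout $\mathcal C$.

Our impossibility results apply under either condition, and our procedures satisfy both. Each theorem therefore also holds with (i) alone or (ii) alone as the definition.

Calibration is mild, because $c$ may be arbitrarily small. Cheng's threshold is never below $4^{-1/3}\alpha_0/m$, where $\alpha_0$ is its tuning constant, so it is calibrated for small $c$. Some condition of this kind is needed. The rule that rejects the $k$ smallest P values if all of them are at most $qk/m$, and otherwise rejects nothing, has $ERR\le q$ under any dependence. But it fixes the number of discoveries in advance, and it can ignore $k-1$ P values equal to zero.

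**Lemma 2.1.** *If $V\le q(R-1)_++D$ with $E[D]\le q$, then $ERR\le q$ and $mFDR_1\le q$.*

*Proof.* With $u:=\Pr(R>0)$ we have $E[V]\le q(E[R]-u+1)$, which gives the second claim. Since $E[R]\ge u$, also $uE[V]\le q\{u(E[R]-u)+u\}\le qE[R]$. □

## 3. Positive dependence

### 3.1. A bound for every valid procedure

Let $\mathcal M$ be the class of configurations of the following form. There is a latent state $J\in\{0,1\}$, and given $J=j$ the P values are independent with densities $h_{ij}$ satisfying
$$h_{i1}(t)\,h_{i0}(t')\ge h_{i1}(t')\,h_{i0}(t),\qquad t<t'. \tag{3.1}$$
One may think of $J=1$ as the activation of a pathway, or as a batch effect.

By (3.1), each $\Pr(P_i>\alpha\mid J)$ is non-increasing in $J$. Chebyshev's association inequality then gives the positive orthant dependence assumed in [5]:
$$\Pr\Big(\bigcap_i\{P_i>\alpha\}\Big)\ge\prod_i\Pr(P_i>\alpha).$$
These laws are even multivariate totally positive of order two, a property preserved by products and marginalization [11]. Hence BH controls the FDR on $\mathcal M$ [4].

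**Theorem 3.1.** *Let $F$ be concave with $F(q/m)\le1-q$. Every procedure valid on $\mathcal M$ satisfies, for all $\kappa\in(0,1)$,*
$$E_F[R]\le\frac{1}{(1-q)(1-\kappa)}\left[1+\frac{mF(q/m)}{1-F(q/m)}\right]+m\,e^{-\kappa^2mF(c/m)/2}. \tag{3.2}$$

*Proof.* See Appendix. □

The quantity $mF(q/m)$ is the expected number of Bonferroni rejections. The bound applies to each individual $F$, even if the procedure is designed with knowledge of $F$.

### 3.2. An optimal procedure

The bound is attained by a slight modification of the augmentation method of van der Laan *et al.* [15]. Let $R_0:=\#\{i:P_i\le q/m\}$. The procedure $AB$ rejects nothing if $R_0=0$. Otherwise it rejects the hypotheses with the
$$R=\min\Big\{m,\ 1+\Big\lfloor\frac{R_0-1}{1-q}\Big\rfloor\Big\}$$
smallest P values.

**Theorem 3.2.** (a) *$AB$ is calibrated, and it has $ERR\le q$ and $mFDR_1\le q$ at every configuration.*

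(b) *Let $F$ be concave, possibly depending on $m$, with $F(q/m)\to0$ and $mF(q/m)/\log m\to\infty$. For every class $\mathcal C\supseteq\mathcal M$,*
$$\sup_{\text{valid on }\mathcal C}E_F[R]\simeq\frac{mF(q/m)}{1-q},$$
*and $AB$ attains this asymptotically.*

*Proof.* Calibration is clear. We have $0\le R-R_0\le q(R-1)_+$, so Lemma 2.1 applies with $D$ equal to the number of null P values not exceeding $q/m$. This proves (a).

In (b), concavity gives $F(c/m)\ge(c/q)F(q/m)$. The last term of (3.2) therefore tends to zero for each fixed $\kappa$, and letting $\kappa\downarrow0$ gives the upper bound. For $AB$, the ratio $R/\{mF(q/m)\}$ converges in probability to $1/(1-q)$. Fatou's lemma completes the proof. □

Consider the power-law distribution
$$F_0(t):=\pi_0t+(1-\pi_0)t^\xi,\qquad \pi_0,\xi\in(0,1). \tag{3.3}$$
Under $F_0$, BH makes a number of rejections proportional to $m$. A procedure valid on $\mathcal M$ makes only $O(m^{1-\xi})$ on average.

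Now suppose a calibrated data-driven threshold exceeds $m^{-B}$, for some fixed $B<1$, with probability bounded away from zero under $F_0$. Then $E_{F_0}[R]$ is at least of order $m^{1-\xi B}$, and Theorem 3.2 rules out validity at every level $q<1$. Its worst-case ERR on $\mathcal M$ therefore tends to one. So no choice of adaptive exponent can extend the asymptotic bounds of [5] to all positively orthant dependent configurations while keeping a polynomial gain over Bonferroni.

## 4. Gaussian dependence

More is possible when the strength of the dependence is bounded. Let $P_i=2\overline\Phi(|Z_i|)$. For $\rho\in[0,1]$, let $\mathcal N(\rho)$ be the class of configurations whose null statistics are jointly Gaussian, with $N(0,1)$ marginals and pairwise correlations at most $\rho$. Negative correlations are unrestricted, and so is all dependence involving the alternatives.

### 4.1. A valid adaptive threshold

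For $x,y>0$ define
$$\zeta_\rho(x,y):=\max_{0\le r\le\rho}\{\sqrt{1-r}\,x+\sqrt r\,y\}=\begin{cases}\sqrt{1-\rho}\,x+\sqrt\rho\,y,&\rho<y^2/(x^2+y^2),\\ \sqrt{x^2+y^2},&\text{otherwise.}\end{cases}$$
Let $m\ge2$, $\ell:=\lfloor\log_2m\rfloor$ and $\omega:=q^2/(4\ell)$. Put $t_1:=q/(4m)$, and for $k=2,4,\dots,2^\ell$ put
$$x_k:=\sqrt{2\log\frac m{\omega k}},\quad y_k:=\sqrt{2\log k},\quad z_k:=\zeta_\rho(x_k,y_k),\quad t_k:=2\overline\Phi(z_k).$$
The step-up procedure $SU(\rho)$ rejects the hypotheses whose P values are at most
$$\widehat\alpha:=\max\big\{t_k:\ k\in\{1,2,4,\dots,2^\ell\},\ \#\{i:P_i\le t_k\}\ge k\big\}.$$
It rejects nothing if no $k$ qualifies. Clearly it is calibrated.

**Theorem 4.1.** *For every $m\ge2$, $SU(\rho)$ has $ERR\le q$ and $mFDR_1\le q$ throughout $\mathcal N(\rho)$.*

*Proof.* See Appendix. □

The term $\sqrt\rho\,y_k$ is the cost of using a ratio of expectations. In effect, a procedure that makes $k$ rejections must guard against a common shift of the nulls whose probability is only about $1/k$. The next two theorems show that this cost is unavoidable.

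### 4.2. The optimal threshold exponent

**Theorem 4.2.** *Fix $\rho\in[0,1]$ and $F_0$ as in (3.3), and let*
$$B^*:=\frac{\rho}{\rho+\big(\sqrt{1-\rho}-\sqrt\xi\big)_+^2}.$$
*Then*
$$\sup_{\text{valid on }\mathcal N(\rho)}\ \inf_{F\ge F_0}E_F[R]=m^{1-\xi B^*+o(1)}.$$
*The rate is attained by $SU(\rho)$, which uses neither $\xi$ nor $\pi_0$.*

*Proof.* See Appendix. □

If $R$ is non-increasing in each P value, the infimum is attained at $F_0$ itself. A threshold $m^{-B}$ yields of order $m^{1-\xi B}$ rejections under $F_0$, so $B^*$ is the best exponent that can be guaranteed. It is positive for every $\rho>0$, and it equals the Bonferroni exponent exactly when $\rho+\xi\ge1$.

For example, $\rho=0.1$ and $\xi=1/2$ allow about $m^{0.68}$ rejections. The Benjamini–Yekutieli procedure makes $m^{1-o(1)}$ rejections and controls the FDR under arbitrary dependence.

### 4.3. The minimax boundary for sparse signals

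Fix $\beta\in(0,1)$ and put
$$s:=\lceil m^{1-\beta}\rceil,\qquad x:=\sqrt{2\beta\log m},\qquad y:=\sqrt{2(1-\beta)\log m},$$
$$\lambda^*:=\zeta_\rho(x,y)=\sqrt{2\log m}\ \sin\min\Big\{\frac\pi2,\ \arcsin\sqrt\beta+\arcsin\sqrt\rho\Big\}.$$
Call an alternative *$\lambda$-strong* if $\Pr(|Z_i|\ge z)\ge\overline\Phi(z-\lambda)$ for all $z\ge0$. This holds if $Z_i\sim N(\mu_i,1)$ with $|\mu_i|\ge\lambda$.

We use a worst-case form of the false nondiscovery proportion in [5]. Let $FNDP(\lambda,\mathcal C)$ be the supremum of the expected proportion of $I$ that is not rejected, over configurations in $\mathcal C$ and sets $I$ of at least $s$ alternatives that are $\lambda$-strong. Hypotheses outside $I$ may be true or false.

**Theorem 4.3.** *Fix $\rho\in[0,1]$ and $b\in\mathbb R$.*

(a) *For $\mathcal C=\mathcal N(\rho)$,*
$$\inf_{\text{valid on }\mathcal C}FNDP(\lambda^*+b,\mathcal C)\longrightarrow\overline\Phi(b),$$
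*and $SU(\rho)$ attains this limit.*

(b) *If $y\le\lambda^*$, in particular if $\beta\ge1/2$, the same holds when $\mathcal C$ contains only those members of $\mathcal N(\rho)$ for which the whole vector $Z$ is Gaussian with unit variances.*

*Proof.* See Appendix. □

The limit has the form found in [1] for independent tests, but the boundary moves from $x$ to $\lambda^*$. Under FDR control it need not move: the Benjamini–Yekutieli procedure has $FNDP(x+b,\mathcal N(1))\le\overline\Phi(b)+o(1)$, as noted in the proof. For $\beta=1/2$ and $\rho=0.1$ we get $(\lambda^*/x)^2=1.6$. For $z$ tests this corresponds to a 60% larger sample.

The least favorable alternatives in Theorem 4.3 are strongly dependent. A strict gap remains even in the ordinary equicorrelated model with known correlation. Let $\mathcal E(\rho)$ consist of the laws $Z\sim N(\mu,\Sigma)$ with $\mu\in\mathbb R^m$, unit variances, all correlations equal to $\rho$, and $\theta_i=0$ exactly when $\mu_i=0$.

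**Proposition 4.1.** *Let $0<\rho<1$, $\sigma:=\sqrt{1-\rho}$, and $\lambda:=\sqrt{2a\log m}$, where*
$$\beta<a<\min\Big\{1,\ \frac{\beta}{1-(1-\sigma)^2}\Big\}.$$
*Every sequence of procedures valid on $\mathcal E(\rho)$ has $FNDP(\lambda,\mathcal E(\rho))\to1$. For the Benjamini–Yekutieli procedure the limit is $0$.*

*Proof.* See Appendix. □

## 5. Concluding remarks

ERR and FDR agree for fixed thresholds in the independent two-group model [5]. As constraints on adaptive procedures under dependence, they can lead to polynomially different numbers of discoveries. Theorem 4.2 supports one feature of Cheng's proposal: to control ERR under correlation, a threshold guaranteed over all $F\ge F_0$ must decay as a power of $m$. The correct power depends on the strength of the dependence, and positive orthant dependence alone leaves only the Bonferroni exponent.

Two problems remain open. Proposition 4.1 is only a lower bound, and the exact boundary when all correlations are at most $\rho$ is not determined here. Also, for $\rho>0$ the proof of Theorem 4.3 uses weak alternatives outside $I$, so the boundary may be lower for exactly $s$-sparse means.

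## Appendix

Each impossibility proof averages a linear inequality in $V$ and $R$ over a prior on configurations. No error term depends on the procedure.

*Proof of Theorem 3.1.* Let $f$ be the non-increasing density of $F$. Put $\tau:=q/m$ and $M:=f(\tau)$. Then $M>0$, because $F(\tau)<1$. Define
$$\pi:=\int_0^1\min(f,M)=1-F(\tau)+M\tau\ \ge q,\qquad \nu:=\frac\pi M\in(0,1],$$
and the densities
$$g_0:=\frac{\min(f,M)}\pi,\qquad g_1:=\frac{(f-M)_+}{1-\pi},\qquad h:=\frac{1-\nu g_0}{1-\nu}.$$
If $\pi=1$ then $g_1$ is not needed, and if $\nu=1$ then $h$ is not needed. The densities $g_0$ and $g_1$ are non-increasing, $h$ is non-decreasing, and $\pi g_0+(1-\pi)g_1=f$.

Suppose first that the procedure satisfies (i). Draw an index $i^*$ uniformly and set $\theta_{i^*}=1$. Draw the other $\theta_i$ independently with $\Pr(\theta_i=0)=\pi$. Independently let $\Pr(J=1)=\nu$. Given these variables, generate independent P values as follows:

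- for $i\ne i^*$, $P_i$ has density $g_{\theta_i}$ if $J=1$, and density $h$ if $J=0$;
- $P_{i^*}$ has density $f\,1_{[0,c/m]}/F(c/m)$ in both states.

Given $(i^*,\Theta)$, this is a configuration in $\mathcal M$. Indeed, (3.1) holds, and a null P value has density $\nu g_0+(1-\nu)h=1$. An alternative $i\neq i^*$ has cdf $t+\nu\int_0^t(g_1-g_0)$. Since $g_1$ is non-increasing and supported on $[0,\tau]$, and $g_0$ is constant there,
$$\int_0^tg_1\ge\min(t/\tau,1)\ge\int_0^tg_0.$$
So this cdf is at least $t$. The cdf of $P_{i^*}$ is concave, so it is also at least $t$.

Calibration gives $R\ge1$ almost surely. Hence $E[V-qR]\le0$ at each configuration, and also after averaging.

Given $J=0$ and $i^*$, the remaining labels are independent of the P values. Thus $E[V\mid J=0]\ge\pi E[R-1\mid J=0]$. Since $\pi\ge q$, this gives $E[V-qR\mid J=0]\ge-q$.

Given $J=1$, use $V\ge R-\sum_i\theta_i$. Combining the two states gives
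$$\nu\big\{(1-q)E[R\mid J=1]-1-m(1-\pi)\big\}\le q. \tag{A.1}$$
Since $m(1-\pi)+qM=mF(\tau)$ and $1-F(\tau)\le\pi\le1$,
$$(1-q)E[R\mid J=1]\le1+m(1-\pi)+\frac{qM}\pi\le1+\frac{mF(\tau)}{1-F(\tau)}.$$

Let $N:=\#\{i:P_i\le c/m\}$. Given $J=1$, the P values have joint density $\prod_if(p_i)\cdot N/\{mF(c/m)\}$. The binomial Chernoff bound therefore gives
$$E[R\mid J=1]=\frac{E_F[RN]}{mF(c/m)}\ge(1-\kappa)\Big\{E_F[R]-m\,e^{-\kappa^2mF(c/m)/2}\Big\},$$
and (3.2) follows.

Under (ii), omit the special index and treat all coordinates alike. Then $E[V-qR]\le q$ and $E[V-qR\mid J=0]\ge0$. So (A.1) holds again, now with $E[R\mid J=1]=E_F[R]$. □

From here on, $W,\varepsilon_1,\varepsilon_2,\dots$ are independent $N(0,1)$ variables unless stated otherwise. We repeatedly use $2\overline\Phi(z)\le e^{-z^2/2}$ for $z\ge0$.

*Proof of Theorem 4.1.* Let $N_k$ count the null P values not exceeding $t_k$, and put $D:=\sum_k(N_k-q(k-1))_+$. If a qualifying $k$ attains $\widehat\alpha$, then $R\ge k$ and $V=N_k$. Hence $V\le q(R-1)_++D$ always. Since $E[N_1]\le q/4$, by Lemma 2.1 it suffices to prove
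$$E(N_k-q(k-1))_+\le3\omega/q=3q/(4\ell),\qquad k\ge2. \tag{A.2}$$

Note that $x_k^2+y_k^2=2\log(m/\omega)$. If $\rho\ge y_k^2/(x_k^2+y_k^2)$, then $E[N_k]\le me^{-z_k^2/2}=\omega$, and (A.2) holds.

Otherwise $z_k=\sqrt{1-\rho}\,x_k+\sqrt\rho\,y_k$. Put $a:=q(k-1)/2\ge qk/4$. We use the following extension of Slepian's inequality (Müller [12]). If two centered Gaussian vectors have equal variances and entrywise ordered covariances, then the expectations of every bounded supermodular function are ordered in the same way.

The function $(\sum_i1\{Z_i\ge z_k\}-a)_+$ is supermodular. Apply the comparison to the null statistics and to their negatives. The left side of (A.2) is then at most $2E(N-a)_+$, where
$$N:=\#\{i\le m:\sqrt\rho\,W+\sqrt{1-\rho}\,\varepsilon_i\ge z_k\}.$$

Given $W=w\le y_k$, the count $N$ is binomial with mean $\mu\le m\overline\Phi(x_k)\le\omega k/2\le a/2$. The inequality $(u-d)_+\le u^2/(4d)$, for $d>0$, gives
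$$E[(N-a)_+\mid W=w]\le\frac\mu{4(a-\mu)}\le\frac\omega q.$$

If $W>y_k$ and $i$ is counted in $N$, then
$$y_k(W-y_k)+x_k(\varepsilon_i-x_k)\ge\Big(y_k-x_k\sqrt{\tfrac\rho{1-\rho}}\Big)(W-y_k)\ge0.$$
Therefore $E[N;W>y_k]\le m\overline\Phi\big(\sqrt{x_k^2+y_k^2}\big)\le\omega/2$. Altogether $2E(N-a)_+\le2\omega/q+\omega$, which proves (A.2). □

Two facts are used in the remaining proofs. First, for every index set $I$ and every $k\in\{1,2,4,\dots,2^\ell\}$,
$$SU(\rho)\text{ rejects at least }\ \#\{i\in I:P_i\le t_k\}-k\ \text{ members of }I. \tag{A.3}$$
Second, put $q':=(1+q)/2$. At any configuration in $\mathcal C$ with $\Pr(P_{1:m}\le c/m)\ge q/q'$, a procedure valid on $\mathcal C$ satisfies
$$E[V-q'R]\le1. \tag{A.4}$$

*Proof of Theorem 4.2.* Put $L(B):=\zeta_\rho(\sqrt\xi,\sqrt{1/B-\xi})$ for $B\in(0,1]$. If $\rho=0$, then $L\equiv\sqrt\xi<1$. If $\rho>0$, then $L$ is strictly decreasing and $L(B^*)=1$. The last identity is immediate when $\rho\ge1-\xi$. Otherwise it follows from $\rho<1-\xi B^*$ and
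$$1/B^*-\xi=\big(1-\sqrt{(1-\rho)\xi}\big)^2/\rho.$$

*Attainment.* If $B^*=1$, then $E_F[R]\ge mF_0(t_1)$ suffices. Otherwise fix $B\in(B^*,1)$, and let $k$ be the largest power of two not exceeding $mF_0(m^{-B})/2$. Then $k=m^{1-\xi B+o(1)}$ and
$$\frac{z_k^2}{2\log m}\to BL(B)^2<B.$$
So $t_k\ge m^{-B}$ for large $m$. By (A.3), $E_F[R]\ge k$ for all $F\ge F_0$. Let $B\downarrow B^*$.

*Impossibility.* For $\rho=0$, use $R\le m$. For $\rho>0$, fix $B\in(0,B^*)$, and put $r:=\min(\rho,1-\xi B)$ and $\sigma:=\sqrt{1-r}$. Since $L(B)>1$,
$$\gamma:=\sigma^{-1}\big(1-\sqrt{r(1/B-\xi)}\big)_+<\sqrt\xi .$$
Set
$$\tau:=m^{-B},\qquad p:=F_0(\tau),\qquad w_0:=\sqrt{2(1-\xi B)\log m},\qquad P_i^0:=2\overline\Phi(|\sqrt r\,W+\sigma\varepsilon_i|).$$
Independently draw $b_i\sim\text{Bernoulli}(p)$, and $Q_i$ with cdf $\min(F_0/p,1)$. Let $\theta_i=b_i$ for $i<m$, and let $\theta_m=1$. Define the P values as follows:

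- if $W\ge w_0$, let $P_i=\min(P_i^0,Q_i)$ when $b_i=1$, and $P_i=P_i^0$ when $b_i=0$;
- if $W<w_0$, let $P_i=P_i^0$ for $i<m$, and $P_m=cP_m^0/m$.

Always $P_i\le P_i^0$, with equality for the nulls. Given $\Theta$, this is therefore a configuration in $\mathcal N(\rho)$. Since $\Pr(W<w_0)\to1$, (A.4) applies for large $m$.

Given $W<w_0$, the labels are independent of the P values. Once $1-p\ge q'$, the conditional mean of $V-q'R$ is thus at least $-1$. Given $W=w\ge w_0$, the P values are i.i.d. with a continuous cdf $G_w$, and that conditional mean is at least $(1-q')E_{G_w}[R]-mp-1$. Hence
$$(1-q')\inf_{w\ge w_0}E_{G_w}[R]\le mp+1+\frac2{\overline\Phi(w_0)}=m^{1-\xi B+o(1)}.$$

It remains to check that $G_w\ge F_0$ for all $w\ge w_0$ when $m$ is large. For $t\le\tau$ we have $G_w(t)\ge p\Pr(Q_1\le t)=F_0(t)$.

For $t=2\overline\Phi(z)>\tau$ we have $z\le\sqrt{2B\log m}$. Moreover $G_w(t)\ge\Pr(|a+\sigma\varepsilon_1|\ge z)$, where $a:=\sqrt r\,w_0\to\infty$. There are two cases.

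If $z\le a/4$, the density of $a+\sigma\varepsilon_1$ on $[-z,z]$ is at most $\sigma^{-1}\phi(3a/4)\le\pi_0\phi(a/4)$. Consequently
$$1-G_w(t)\le\pi_0(1-t)\le1-F_0(t).$$
If $z>a/4$, then $z$ is large and $(z-a)/\sigma\le\gamma z$. Consequently
$$G_w(t)\ge\overline\Phi(\gamma z)\ge e^{-\xi z^2/2}\ge t^\xi\ge F_0(t).$$
Letting $B\uparrow B^*$ finishes the proof. □

*Proof of Theorem 4.3.* *Attainment.* Let $k$ be the largest power of two not exceeding $s/\log m$. Then $x_k=x+o(1)$ and $y_k=y+o(1)$, so $z_k=\lambda^*+o(1)$. By (A.3),
$$FNDP(\lambda^*+b,\mathcal N(\rho))\le\Phi(z_k-\lambda^*-b)+1/\log m\to\overline\Phi(b).$$
The Benjamini–Yekutieli procedure also satisfies (A.3), with $t_k$ replaced by $qk/(m\sum_{j\le m}j^{-1})=2\overline\Phi(x+o(1))$. This proves the claim made after the theorem.

*Impossibility: the prior.* Fix $\Delta>0$ and put
$$r:=\min(\rho,1-\beta),\quad \sigma:=\sqrt{1-r},\quad \chi:=\frac{1-\sqrt r}{\sigma},\quad \eta:=\frac{\chi\Delta}2,\quad p:=\frac{2s}m .$$
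Thus $\lambda^*=\sigma x+\sqrt r\,y$. For $i<m$, independently draw $\theta_i\sim\text{Bernoulli}(p)$ and $U_i\sim U(0,\sigma\eta)$. Define
$$X_i:=\sqrt r\,W+\sigma\varepsilon_i,\qquad Y_i:=\lambda^*-y+U_i+W.$$
For a null let $Z_i=X_i$. For an alternative $i<m$:

- in (a), let $Z_i=Y_i$ if $Y_i>|X_i|$, and $Z_i=X_i$ otherwise;
- in (b), let $Z_i=Y_i$.

Finally, let $\theta_m=1$ and let $Z_m\sim N(m,1)$ be independent of everything else.

Given $\Theta$ and the $U_i$, this is a configuration in $\mathcal C$. In (a) this is because $|Z_i|\ge|X_i|$, and in (b) it is because $Y_i$ has positive mean and unit variance. Let $I:=\{i<m:\theta_i=1\}$, and let $S$ count the rejections in $I$. Since $R\le V+S+1$, for large $m$ (A.4) gives
$$(1-q')E[V]\le E[S]+2. \tag{A.5}$$

*The alternatives are hidden among the nulls.* Condition on $W=w$, where $|w|\le y-\Delta$. The pairs $(\theta_i,Z_i)$, $i<m$, are then i.i.d. The null density is $g_0(z)=\phi(d)/\sigma$, with $d:=(z-\sqrt r\,w)/\sigma$. Let $g_1$ be the alternative density, averaged over $U_i$. If $z$ is the value of $Y_i$ at $U_i=u$, then
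$$d=x-\chi(y-w)+u/\sigma\le x-\eta.$$

In (a), $g_1(z)\le g_0(z)+\Phi(d)/(\sigma\eta)$ at such points, and $g_1\le g_0$ elsewhere. The ratio $\Phi/\phi$ is increasing.

In (b), $g_1=1/(\sigma\eta)$ at such points, and $g_1=0$ elsewhere. The hypothesis $y\le\lambda^*$ is equivalent to $\chi y\le x$, which gives $d\ge-x+\eta$ as well.

In both cases, therefore, the conditional odds of $\theta_i=1$ given $(Z,W)$ are at most
$$\delta_m:=\frac p{1-p}\Big(1+\frac1{\eta\,\phi(x-\eta)}\Big).$$
Since $p\simeq2e^{-x^2/2}$, we have $\delta_m\to0$. With $e(w):=E[S\mid W=w]$, it follows that
$$e(w)\le\delta_mE[V\mid W=w],\qquad|w|\le y-\Delta. \tag{A.6}$$

For all $w$ we have $e(w)\le2s$. Thus $E[S]\le\delta_mE[V]+4s\overline\Phi(y-\Delta)$. Because $s\phi(y-\Delta)\to\infty$, (A.5) yields $E[V]=O(s\phi(y-\Delta))$. Now integrate (A.6), using $\phi(w)\ge\phi(y-\Delta)$:
$$\int_{|w|\le y-\Delta}e(w)\,dw\le\frac{\delta_mE[V]}{\phi(y-\Delta)}=o(s). \tag{A.7}$$

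*Shifting the factor.* Keep the construction, but let $W\sim N(y+b,1)$, and write $E'$ for the new expectation. The function $e$ is unchanged.

Given $\Theta$ and the $U_i$, each member of $I$ is now $(\lambda^*+b)$-strong, because $|Z_i|\ge Y_i\sim N(\lambda^*+b+U_i,1)$. The former nulls have mean $\sqrt r(y+b)$. They are relabeled as alternatives if $r>0$, and they remain independent nulls if $r=0$. Either way the configuration belongs to $\mathcal C$.

By (A.7), $E'[S]\le2s\Phi(b+\Delta)+o(s)$. On the other hand, $E'|I|\simeq2s$ and $\Pr(|I|<s)\to0$, so
$$E'[\,|I|-S\,]\le2s\,FNDP(\lambda^*+b,\mathcal C)+o(s). \tag{A.8}$$
Hence $FNDP(\lambda^*+b,\mathcal C)\ge\overline\Phi(b+\Delta)-o(1)$. Let $\Delta\downarrow0$. □

*Proof of Proposition 4.1.* The claim about the Benjamini–Yekutieli procedure follows from the preceding proof, because $\lambda-x\to\infty$.

Put $v:=\sigma\lambda$ and $w_0:=\sqrt\rho\,\lambda$. Then $v^2+w_0^2=\lambda^2$ and $\sigma v+\sqrt\rho\,w_0=\lambda$. Define $p$, $\Theta$, $I$, $S$ and $e$ as before, now with
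$$Z_i=\sqrt\rho\,W+\sigma T_i,\qquad T_i:=v\theta_i+\varepsilon_i\ \ (i<m),\qquad T_m:=m+\varepsilon_m.$$
Then (A.5) holds. For $i<m$, the conditional odds of $\theta_i=1$ given $(Z,W)$ are $\Lambda(T_i)$, where
$$\Lambda(t):=\frac p{1-p}\,e^{vt-v^2/2}.$$
Splitting according to whether $T_i\le t$ gives, for all $t$ and $w$,
$$e(w)\le\Lambda(t)E[V\mid W=w]+2s\overline\Phi(t-v). \tag{A.9}$$

Choose $u$ with $\Lambda(u)=(1-q')/2$. Then $u>0$ for large $m$, and
$$\frac{u^2}{2\log m}\to a':=\frac{(\beta+\sigma^2a)^2}{4\sigma^2a}.$$
The upper bound on $a$ gives $a'>a$. In particular $u>v$ eventually, so $s\overline\Phi(u-v)\le se^{-(u-v)^2/2}=O(me^{-u^2/2})$. Combining (A.5) with (A.9) at $t=u$ gives
$$E[V]\le m^{1-\min(1,a')+o(1)}.$$

Now shift $W$ to have law $N(w_0,1)$. Given $\Theta$, the resulting law lies in $\mathcal E(\rho)$, and the members of $I$ have mean $\lambda$. Fix $K>0$. Use (A.9) at $t=v+K$ when $|w-w_0|\le K$, and use $e(w)\le2s$ otherwise. This gives
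$$E'[S]\le\frac{\Lambda(v+K)\,E[V]}{\phi(w_0+K)}+6s\overline\Phi(K)\le s\,m^{a-\min(1,a')+o(1)}+6s\overline\Phi(K).$$
Since $a<\min(1,a')$ and $K$ is arbitrary, $E'[S]=o(s)$. The argument of (A.8) completes the proof. □
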